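# Coset Codes Beat Gaussian and Unstructured IID Codes over a Coherent-State Optical Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian codebooks with dirty paper coding achieve the capacity region of every classical Gaussian vector broadcast channel. We prove that this fails for pure-loss optical channels with coherent-state inputs, in which each receiver may measure its block jointly.

Our channel has $K\ge3$ receivers. Receiver 1 gets a signal of $N$ photons per use, plus $\gamma$ times the sum of the other receivers' signals, which have $P$ photons each. We ask for its largest rate when all the others are served at capacity.

Cosets of one linear code attain the interference-free optimum $g(N)=(N+1)\log(N+1)-N\log N$ for every $K$, provided $\gamma^2\ge e^{g(N)}(1+1/(2P))$. Marton's unstructured inner bound, applied to any fixed number of letters, attains it only when receiver 1 could decode every message. That requires $\gamma^2$ of order $P^{K-2}$.

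For a fixed number of letters, Marton's bound gives receiver 1 at most $2N+o(1)$ nats with Gaussian test channels as $P\to\infty$, and with all test channels as $K\to\infty$. Coset codes therefore raise this rate by a factor that is unbounded as $N\to0$. When $\gamma<1$, no coherent-state code exceeds $2N/(1-\gamma^2)+o(1)$ as $P\to\infty$.

## I. Introduction

Random codebooks with independent Gaussian letters have settled many capacity problems. Shannon used them for the point-to-point channel. Costa [1] showed that they lose nothing to interference known at the transmitter. Weingarten, Steinberg and Shamai [2] showed that Costa's scheme achieves the capacity region of the Gaussian vector broadcast channel, for any number of receivers.

The quantum theory of optical communication has followed the same course. Gaussian modulation of coherent states achieves the capacity of the pure-loss channel [3] and of its noisy versions [4]. With the recent proof of the entropy photon-number inequality [5], Gaussian superposition coding is known to be optimal for the degraded pure-loss broadcast channel [6]. Does the theorem of [2] carry over as well? Do Gaussian IID codes, combined by superposition and binning, suffice for every linear optical broadcast channel?

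We prove that for coherent-state modulation they do not, and that non-Gaussian IID codes do not suffice either. The missing ingredient is algebraic structure shared between codebooks.

Consider a transmitter (Tx) that sends independent messages to $K\ge3$ receivers (Rxs) over the classical-quantum broadcast channel

$$
(x_1,\dots,x_K)\in\mathbb C^K\ \longmapsto\ |x_1+\gamma(x_2+\dots+x_K)\rangle\otimes|x_2\rangle\otimes\dots\otimes|x_K\rangle . \tag{1}
$$

Here $|z\rangle$ is a coherent state and $\gamma>0$. The mean of $|x_1|^2$ is limited to $N>0$, and that of each other $|x_j|^2$ to $P>0$. After a rescaling of the inputs, (1) is a passive network of beam splitters. Following the examples of [9], [10], we ask for the largest rate $C_1$ of Rx 1 when every other Rx is served at its capacity $g(P)$.

The standard strategy for such a channel is Marton's [7], [8], which combines superposition and binning of unstructured IID codes. Padakandla and Pradhan [9] beat it with coset codes on a binary channel with three Rxs. Gouiaa and Padakandla [10] built a general coset code inner bound for classical-quantum channels. These gains rest on a *rate loss*: precoding against interference is worse than decoding it. The classical Gaussian channel has no rate loss, and by [2] it leaves no room for such a gain. For its optical counterpart we find the following.

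1. Coset codes attain $C_1=g(N)$ whenever $\gamma^2\ge e^{g(N)}(1+1/(2P))$, whatever the number of Rxs. If $\gamma<1$, then $C_1\le 2N/(1-\gamma^2)+o(1)$ as $P\to\infty$ (Thm. 1).
2. For each fixed $n$, the $n$-letter unstructured inner bound attains $g(N)$ if and only if $g(N+(K-1)\gamma^2P)\ge g(N)+(K-1)g(P)$ (Thm. 2). That bound therefore also fails on some three-receiver channel with a single total photon constraint (Cor. 1).
3. For each fixed $n$, the same bound gives Rx 1 at most two nats per photon in two limits: as $P\to\infty$ for Gaussian test channels, and as $K\to\infty$ for all test channels (Thm. 3). In comparison, $g(N)/N\ge\log(1/N)$.

There are three challenges. First, we must limit what an arbitrary precoder can gain when the Rx performs an arbitrary joint measurement. We do this with a dimension-free inequality for the entropy of a mixture of coherent states whose amplitudes are moved. Second, the unstructured inner bound has $2^K-1$ auxiliary variables of unrestricted size. We reduce it to two inequalities that hold when Rxs $2,\dots,K$ approach capacity. Third, a non-Gaussian test channel can imitate a lattice on a single letter, so a comparison of covariances is not enough. We rule this out by adding a little thermal noise and tracking the leading term of the entropy.

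Our findings build on several lines of work. The use of linear codes to decode a sum goes back to Körner and Marton [12]. Lattice alignment on many-to-one and very strong interference channels is due to [13], [14]. The rate at which we decode the sum is an optical version of the compute-and-forward rate [15], [16], derived here by conditioning on syndromes as in [17].

Pereg [18] studied bosonic dirty paper coding and observed that, under joint detection, Costa's coefficient need not be the best one. Bernard and Padakandla [11] gave a finite-dimensional coset code example with non-commuting outputs at the interfered Rx. Huang, Liu and Liu [19] showed by a two-letter construction that Marton's bound is not tight for two-receiver discrete channels. Bounding entropy differences by transport cost follows [20], [21]. Our operator estimate uses parallel sums of quadratic forms, a device that also appears in [5].

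To our knowledge, (1) is the first broadcast channel on which coset codes are shown to beat Marton's bound although its classical counterpart is solved by IID codes. The gain comes from the quantum receiver, and it occurs in linear optics.

The results have limits. All converses assume coherent-state inputs, so squeezed and entangled inputs are not covered. The unbounded factor concerns the rate of Rx 1 with the others at capacity, and not the sum rate. We do not determine the whole capacity region, and we leave open whether Gaussian codes suffice for two Rxs.

**Organization.** Sec. II states the problem and our main tool. Sec. III explains why coset codes help. Secs. IV–VI prove the results in three steps. The supporting propositions are proved in the appendices.

## II. Preliminaries and Problem Statement

### A. Notation and Problem Statement

Logarithms are natural, $[K]=\{1,\dots,K\}$ and $L=K-1$. The function

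$$
g(x)=(x+1)\log(x+1)-x\log x=\int_0^1\log\big(e(x+t)\big)\,dt \tag{2}
$$

is increasing and strictly concave, and $\log(ex)\le g(x)\le\log(e(x+\tfrac12))$.

Random vectors in $\mathbb C^n$ have finite second moments. Unless stated otherwise, $W$ and $W'$ are standard circular Gaussian vectors, independent of everything else. Differential entropy $h$ is taken with respect to Lebesgue measure divided by $\pi^n$, so that $h(\sqrt t\,W)=n\log(et)$.

Let $\rho_Z=\mathbb E|Z\rangle\langle Z|$, and let $\chi(Z)$ be its von Neumann entropy. We write $\chi(Z|T)$ for the average entropy of the conditional states $\rho_{Z|T}$. If a system $Y$ is in the state $|Z\rangle$, then $I(T;Y)=\chi(Z)-\chi(Z|T)$. The thermal state is $\tau_P=\rho_{\sqrt P W}$.

The quantity $\chi$ is invariant under translations and unitary maps of $\mathbb C^n$, and conditioning does not increase it. By data processing, $\chi(tZ)$ is nondecreasing in $t\ge0$. We use the following standard facts. The inequalities among them also hold conditionally, by averaging.

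**(F1)** We have $\chi(Z)\le n\,g(\mathbb E\|Z\|^2/n)$ and
$$D(\rho_Z\|\tau_P)=ng(P)+g'(P)\big(\mathbb E\|Z\|^2-nP\big)-\chi(Z).$$

**(F2)** The Berezin–Lieb inequalities [22] state that $h(Z)\le\chi(Z)\le h(Z+W)$.

**(F3)** For fixed $n$ and bounded second moments, $\chi$ is continuous under convergence in distribution. This follows from the continuity of entropy at bounded energy [23].

**(F4)** For fixed $n$, if $D(\rho_Z\|\tau_P)\to0$, then $Z\to\sqrt P\,W$ in distribution and $\mathbb E\|Z\|^2\to nP$. Indeed, the law of the heterodyne outcome $Z+W'$ converges by Pinsker's inequality. The moment converges by (F1) and strict concavity. In particular, $\|Z\|^2$ is uniformly integrable.

**(F5)** For any pair $A,A'$ and any $t>0$,
$$h(A)\le h(A'+\sqrt t\,W)+n\log\Big(1+\frac{\mathbb E\|A-A'\|^2}{nt}\Big).$$
To see this, put $B=A'+\sqrt t\,W$. Then $h(A)-h(B)=h(A|B)-h(B|A)\le h(A-B)-n\log(et)$.

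**Definition 1.** A code of length $n$ for (1) maps independent uniform messages $M_1,\dots,M_K$ to inputs $X_1,\dots,X_K\in\mathbb C^n$. Each input may depend on all the messages. Rx $j$ applies a POVM to its $n$ modes $Y_j$. The cost of input $j$ is $\mathbb E\|X_j\|^2/n$.

A rate vector $R$ is achievable at costs $c$ if some sequence of codes has vanishing average error, rates tending to $R$, and limiting costs at most $c$. We let $C_1$ be the largest $R_1$ for which $(R_1,g(P),\dots,g(P))$ is achievable at costs $(N,P,\dots,P)$.

### B. The Unstructured Inner Bound

A *test channel of order $n$* consists of a finite-valued time-sharing variable $\Theta$, an auxiliary $U_A$ for each nonempty $A\subseteq[K]$, and inputs $X_1,\dots,X_K\in\mathbb C^n$. Any auxiliary may be absent. Given each value of $\Theta$, one of the following holds:

- all the variables are finite-valued; or
- they are jointly Gaussian as real vectors, and the auxiliaries have a nonsingular joint covariance.

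The test channel is *Gaussian* if the second case always holds. The symbol $H$ denotes discrete or differential entropy as appropriate, and $H(U|V,Y)=H(U|V)-I(U;Y|V)$. Information quantities and conditional expectations are conditioned on $\Theta$ without mention.

Let $\mathcal D_j=\{A:j\in A\}$. A family of sets is *increasing* if it contains all supersets of its members. For a family $\mathcal F$, put $U_{\mathcal F}=(U_A:A\in\mathcal F)$. For numbers $e_A$, put $e(\mathcal F)=\sum_{A\in\mathcal F}e_A$.

**Definition 2.** Consider the rate-cost vectors $(R,c)$ for which there exist a test channel of order $n$, real numbers $e_A$, and numbers $r_{A,j}\ge0$ for $j\in A$, with the following properties. We require $\mathbb E\|X_j\|^2\le nc_j$ and $nR_j=\sum_{A\ni j}r_{A,j}$. With $r_A=\sum_{j\in A}r_{A,j}$, we also require

$$
e(\mathcal F)\le H(U_{\mathcal F})\quad\text{for every increasing }\mathcal F, \tag{3}
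$$

$$
r(\mathcal E)+H(U_{\mathcal E}\mid U_{\mathcal D_j\setminus\mathcal E},Y_j)\le e(\mathcal E)\quad\text{whenever }\mathcal E\subseteq\mathcal D_j\text{ and }\mathcal D_j\setminus\mathcal E\text{ is increasing}. \tag{4}
$$

The closure of this set is $\mathscr U_n$. Allowing only Gaussian test channels gives $\mathscr G_n$.

These are the covering and packing conditions of Marton's scheme, with one codebook for each set of Rxs. See [9] for $K=3$. The number $e_A$ is the entropy of $U_A$ given the codewords on which it is superposed, minus its binning rate. The region $\mathscr G_1$ includes Gaussian superposition and dirty paper coding. Both regions are convex by time sharing.

We write $R_{\mathrm U}^{(n)}$ and $R_{\mathrm G}^{(n)}$ for the largest $R_1$ such that $(R_1,g(P),\dots,g(P);N,P,\dots,P)$ lies in $\mathscr U_n$ and $\mathscr G_n$ respectively.

### C. Analysis of Precoding via Transport of Coherent States

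A precoder moves the interference $S$ to a nearby amplitude $Z$, so as to lower the entropy of the output given the message. The following proposition limits what this can accomplish.

**Proposition 1.** For all jointly distributed $S,Z\in\mathbb C^n$ and all $0<t<1$,

$$
\chi(S/\sqrt t)+n\log t\le\chi(Z)+\frac{2}{1-t}\,\mathbb E\|Z-S\|^2, \tag{5}
$$

$$
h(S)\le\chi(Z)+2\,\mathbb E\|Z-S\|^2, \tag{6}
$$

$$
|\chi(Z)-\chi(S)|\le\sqrt{8n\,\mathbb E\|Z-S\|^2}. \tag{7}
$$

The same inequalities hold conditionally.

*Proof.* See Appendix A. ∎

## III. Role of Coset Codes over Optical Broadcast Channels

This section is informal. Suppose first that each Rx observes $z+W$ in place of $|z\rangle$. The Tx knows the interference $S=\gamma(X_2+\dots+X_K)$. Costa's scheme then gives Rx 1 the rate $\log(1+N)$ for every $\gamma$, and Rx 1 has no reason to decode $S$.

Now restore the quantum receiver. By (2), a Gaussian ensemble of coherent states behaves like a classical signal in Gaussian noise whose variance is uniform on $[0,1]$. Costa's coefficient depends on the noise variance, and no single coefficient serves the whole interval. The small variances are responsible for the factor $\log(1/N)$ in $g(N)$, and precoding against strong interference loses that factor.

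Rx 1 can keep the factor by decoding $S$. With independent codebooks, $S$ has rate $Lg(P)$. With cosets of one linear code, its rate is at most about $g(P)+\log L$.

**Example 1.** Take $K=3$, $N=0.01$ and $P=10$. By Thm. 1, coset codes attain $(g(N),g(P),g(P))$ for $\gamma^2\ge1.12$. By Thm. 2, no $\mathscr U_n$ contains this point for $\gamma^2\le15$.

## IV. Step I: Coset Codes Attain the Interference-Free Rate

**Theorem 1.** Consider the channel (1) with $K\ge3$.

(i) We have $C_1\le g(N)$, with equality if
$$
g(N+L\gamma^2P)\ge g(N)+g(P)+\log L. \tag{8}
$$
Condition (8) holds for every $K$ if $\gamma^2\ge e^{g(N)}(1+1/(2P))$.

(ii) If $\gamma<1$, then
$$
C_1\le\frac{2N}{1-\gamma^2}+\Big[g\big((\sqrt N+\gamma\sqrt P)^2\big)-g(P)-\log\gamma^2\Big],
$$
and the bracket tends to zero as $P\to\infty$.

*Proof.* The last claim in each part follows from the bounds on $g$ after (2).

**Input alphabets.** Obtain independent zero-mean letters $X_1,\dots,X_K$ by truncating circular Gaussians and rounding them to the grid $\Delta(\mathbb Z+i\mathbb Z)$. Keep the powers strictly below $N,P,\dots,P$, and let $X_2,\dots,X_K$ have the same law. Put $S=\gamma\sum_{j\ge2}X_j$. As the approximation is refined, (F3) gives

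$$
\chi(X_1)\to g(N),\qquad\chi(X_2)\to g(P),\qquad I(S;Y_1)\to g(N+L\gamma^2P)-g(N). \tag{9}
$$

The quantity $H(X_2)+\log(\Delta^2/\pi)$ is at least the differential entropy of the letter before rounding, which tends to $\log(eP)$. Adding a uniform point of a grid cell to $S/\gamma$ shows that $H(S)+\log(\Delta^2/\pi)\le\log(e(LP+\Delta^2))$. Hence

$$
\limsup\,[H(S)-H(X_2)]\le\log L. \tag{10}
$$

Fix one approximation. All output states now lie in finite-dimensional spaces. Identify the grid points with elements of $\mathbb F_p^2$, for a prime $p$ so large that the sums do not wrap around.

**Code structure.** We use compression with quantum side information by two-universal hashing [24]. Let $(A,B)$ be a finite classical-quantum source with $A\in\mathbb F_p^2$, and let $\kappa>H(A|B)$. Let $F$ be a uniformly random $\lceil m\kappa/\log p\rceil\times2m$ matrix over $\mathbb F_p$. Then $A^m$ can be recovered from $FA^m$ and $B^m$, with average error tending to zero as $m\to\infty$.

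Take $\kappa>\max\{H(X_2|Y_2),H(S|Y_1)\}$. A single matrix $F$ then works for both sources. Let $\Psi=(FX_j^m:j\ge2)$. By linearity, $\Psi$ determines the syndrome of the sum. Fano's inequality therefore gives

$$
H(X_j^m|\Psi,Y_j^m)=o(m)\quad(j\ge2),\qquad H(S^m|\Psi,Y_1^m)=o(m).
$$

Given $\Psi$, the blocks $X_1^m,\dots,X_K^m$ remain independent, and those with $j\ge2$ lie in cosets of the same code $\ker F$. Moreover,

$$
\begin{aligned}
I(X_j^m;Y_j^m|\Psi)&\ge m\big(H(X_2)-\kappa\big)-o(m)\qquad(j\ge2),\\
I(X_1^m;Y_1^m|\Psi)&\ge I(X_1^m;Y_1^m,S^m|\Psi)-o(m)=m\chi(X_1)-o(m).
\end{aligned}\tag{11}
$$

**Encoding and decoding.** Regard $m$ channel uses as one letter. Divide time among the values of $\Psi$ in proportion to their probabilities. In each segment, draw the users' codebooks independently from the conditional laws.

Averaged over the other codebooks, each Rx sees a memoryless classical-quantum channel. The random coding theorem of [25] thus achieves the informations in (11), divided by $m$. The costs concentrate, so some choice of codebooks meets the error and cost requirements together.

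**Rates.** As $\kappa$ decreases to its limit, Rx $j\ge2$ obtains
$$\min\{\chi(X_2),\ I(S;Y_1)-H(S)+H(X_2)\}.$$
By (8)–(10), this tends to $g(P)$. The rate of Rx 1 tends to $g(N)$.

**Converse.** Let $k\ge2$ be an integer and $\theta=1-1/k$. A beam splitter maps $|A/\sqrt\theta\rangle|\sqrt k\,B\rangle$ to $|A+B\rangle$ at one port. Also $\chi(\sqrt k\,B)\le k\chi(B)$, since $|\sqrt k\,B\rangle$ can be split unitarily into $k$ copies of $|B\rangle$. Data processing, subadditivity and (5) with $S=Z=A$ give

$$
\chi(A+B)\le\chi(A)+n\log\frac{k}{k-1}+k\chi(B). \tag{12}
$$

Consider codes of length $n\to\infty$ that serve Rxs $2,\dots,K$ at capacity. Fano's inequality and (F1) give $\chi(X_j|M_j)=o(n)$, and hence $\chi(\gamma X_j|M_j)=o(n)$. Apply (12) with $B=\pm\gamma X_j$ and let $k$ grow slowly. It shows that deleting $\gamma X_j$ from an amplitude changes $\chi$ by $o(n)$, whenever the conditioning includes $M_j$. Thus

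$$
nR_1\le I(M_1;Y_1|M_2,\dots,M_K)+o(n)\le\chi(X_1)+o(n)\le ng(N)+o(n).
$$

For (ii), condition only on $M'=(M_3,\dots,M_K)$. With $Z_0=X_1+\gamma X_2$, we get
$$nR_1\le\chi(Z_0|M')-\chi(Z_0|M_1,M')+o(n).$$
The first term is at most $ng((\sqrt N+\gamma\sqrt P)^2)+o(n)$. By (5) with $t=\gamma^2$,

$$
\chi(Z_0|M_1,M')\ge\chi(X_2|M_1,M')+n\log\gamma^2-\frac{2nN}{1-\gamma^2}-o(n).
$$

Finally, $\chi(X_2|M_1,M')\ge I(M_2;Y_2|M_1,M')\ge ng(P)-o(n)$. ∎

**Remark 1.** Let $P\to\infty$ and then $N\to0$. The photon efficiency $C_1/N$ stays bounded if $\gamma<1$ and diverges if $\gamma>1$. In the second case coset codes are exactly optimal for all small $N$ and large $P$.

## V. Step II: The Exact Threshold for Unstructured IID Codes

We first record what (3) and (4) imply when Rxs $2,\dots,K$ approach capacity. Write $U_j$ for $U_{\{j\}}$ and $U_{1j}$ for $U_{\{1,j\}}$. We use the following groups of auxiliaries.

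- $T_j=U_{\mathcal D_j}$ consists of those decoded by Rx $j$.
- $T=(T_2,\dots,T_K)$ consists of all except $U_1$, and $T_{-j}=(T_i:i\ge2,\ i\ne j)$.
- $\Omega$ is $T_1$ with $U_1$ removed.
- $\Lambda=(U_A:|A|\ge2)$.
- For $j\ge2$, $\Lambda_j=(T_{-j},U_{1j})$ is $T$ with $U_j$ removed.

Thus $\Omega\subseteq\Lambda\subseteq\Lambda_j\subseteq T$. Put

$$
\bar X_j=\mathbb E[X_j|T_j],\qquad S=\gamma\sum_{j\ge2}\bar X_j,\qquad Z=X_1+\gamma\sum_{j\ge2}X_j .
$$

Note that $S-\gamma\bar X_j$ is a function of $\Lambda_j$ and $\Theta$.

**Proposition 2.** Fix $n$ and $K$. Consider a sequence of test channels and rates satisfying (3) and (4). Suppose that $R_j\to g(P)$ for $j\ge2$, and that the limiting costs are at most $(N,P,\dots,P)$. Then, for $j\ge2$, $\|X_j\|^2$ is uniformly integrable and $\mathbb E\|X_j-\bar X_j\|^2\to0$. Moreover,

$$
\mathbb E\|Z-S\|^2\le nN+o(1),\qquad\mathbb E\|S\|^2\le nL\gamma^2P+o(1), \tag{13}
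$$

$$
nR_1\le I(U_1;Y_1|\Omega)-I(U_1;S|\Omega)+o(1), \tag{14}
$$

$$
nR_1+\sum_{j\ge2}\big[ng(P)-\chi(X_j|\Lambda_j)\big]\le\chi(Z)-\chi(Z|\Lambda)+\chi(Z|T)+o(1). \tag{15}
$$

*Proof.* See Appendix B. ∎

Inequality (14) says that the interference not decoded by Rx 1 must be precoded for. Inequality (15) says that Rx 1 pays separately for what it decodes of each interferer. The next proposition shows that precoding always has a price.

**Proposition 3.** Fix $n$ and $N>0$. Consider a sequence of classical variables $(\Omega,V,S,Z)$ with $S,Z\in\mathbb C^n$, and let $Y$ be in the state $|Z\rangle$. Suppose that $\|S\|^2$ is uniformly integrable, that $\mathbb E\|Z-S\|^2\le nN+o(1)$, and that
$$I(V;Y|\Omega)-I(V;S|\Omega)\ge ng(N)-o(1).$$
Then $\mathbb E\|S-\mathbb E[S|\Omega]\|^2\to0$.

*Proof.* See Appendix C. ∎

**Theorem 2.** Consider the channel (1) with $K\ge3$, and fix $n\ge1$. Then $R^{(n)}_{\mathrm U}\le g(N)$, with equality if and only if

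$$
g(N+L\gamma^2P)\ge g(N)+Lg(P). \tag{16}
$$

*Proof.* By (13), (14) and (F1),

$$
nR_1-o(1)\le I(U_1;Y_1|S,\Omega)\le\chi(Z|S)\le ng(N)+o(1). \tag{17}
$$

This proves the upper bound.

**Sufficiency.** Take independent IID circular Gaussian inputs. Set $U_1=X_1$, $U_{1j}=X_j$ and $e_A=H(U_A)$, and omit the other auxiliaries. With $R_j=g(P)$ for $j\ge2$, the constraints reduce to
$$R_1+m\,g(P)\le g(N+m\gamma^2P),\qquad 0\le m\le L.$$
For $R_1=g(N)$, these hold at $m=0$, and at $m=L$ by (16). They hold in between by concavity.

**Necessity.** Suppose that $R_1\to g(N)$ along a sequence as in Prop. 2. By (14) and Prop. 3, $\Omega$ determines $S$ up to vanishing mean square error. So $\Lambda_j$ determines $\bar X_j$, and hence $X_j$, in the same sense. Thus $\chi(X_j|\Lambda_j)\to0$ by (F1). Since $\chi(Z|T)\le\chi(Z|\Lambda)$, inequality (15) becomes
$$n\big(g(N)+Lg(P)\big)\le\chi(Z)+o(1).$$

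Equality holds asymptotically in (17). By (F1), this forces $\mathbb E[Z-S|S]\to0$ in mean square. Together with (13), it gives $\mathbb E\|Z\|^2\le n(N+L\gamma^2P)+o(1)$. Now (F1) yields (16). ∎

For fixed $N$ and $K$, the smallest $\gamma^2$ satisfying (16) is asymptotic to $e^{g(N)}(eP)^{K-2}/L$ as $P\to\infty$. The smallest $\gamma^2$ satisfying (8) tends to $e^{g(N)}$.

The separation does not depend on having one cost constraint per input.

**Corollary 1.** For every $n$ there is a passive pure-loss channel with three coherent-state input modes, three single-mode Rxs and one constraint on the total mean photon number, whose capacity region is not contained in the unstructured inner bound of order $n$. In particular, Gaussian superposition and dirty paper coding are not optimal for it.

*Proof.* Take $K=3$ and parameters that satisfy (8) but not (16), as in Ex. 1. The achievable point $(R^*,c^*)=(g(N),g(P),g(P);N,P,P)$ lies outside the closed convex set $\mathscr U_n$. Hence there are $\mu,\nu\in\mathbb R^3$ with
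$$\sup_{\mathscr U_n}\,(\mu\cdot R-\nu\cdot c)<\mu\cdot R^*-\nu\cdot c^*.$$

We have $\nu\ge0$, because costs may be increased freely. Since costs are nonnegative, a small increase makes every $\nu_j$ positive and preserves the strict inequality. Under the single constraint $\nu\cdot c\le\nu\cdot c^*$, the vector $R^*$ is achievable but lies outside the inner bound.

Now use $x_j'=\alpha\sqrt{\nu_j}\,x_j$ as the physical inputs. The constraint becomes one on the total photon number. For large $\alpha$ the transfer matrix is a contraction, so a passive network with vacuum ancillas realizes it. ∎

## VI. Step III: A Limit of Two Nats per Photon

**Theorem 3.** Consider the channel (1), and fix $n\ge1$ and $N,\gamma>0$.

(i) For every fixed $K\ge3$, $\ \limsup_{P\to\infty}R^{(n)}_{\mathrm G}\le2N$.

(ii) For every fixed $P>0$, $\ \limsup_{K\to\infty}R^{(n)}_{\mathrm U}\le2N$.

*Proof.* **Reduction to smoothness of the interference.** Take a sequence as in Prop. 2 and fix $0<\delta<t$. For a group $\Gamma$ of auxiliaries, put

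$$
\sigma_t(\Gamma)=h(S+\sqrt t\,W|\Gamma)-h(S+\sqrt\delta\,W|\Gamma)=I\big(W';S+\sqrt\delta\,W+\sqrt{t-\delta}\,W'\,\big|\,\Gamma\big).
$$

This can only increase when $\Gamma$ is enlarged. It vanishes at $t=\delta$ and is concave in $t$, as entropy is concave along the heat flow.

Let $\tilde S=S+\sqrt\delta\,W$. Replacing $S$ by $\tilde S$ in (14) gives

$$
nR_1\le\big[\chi(Z|\Omega)-h(\tilde S|\Omega)\big]+\big[h(\tilde S|\Omega,U_1)-\chi(Z|\Omega,U_1)\big]+o(1).
$$

By (6) and (13), the second bracket is at most $2n(N+\delta)+o(1)$. By (F2) and (F5),
$$\chi(Z|\Omega)\le h(Z+W'|\Omega)\le h(S+\sqrt t\,W|\Omega)+n\log\Big(1+\frac{N+1}{t}\Big)+o(1).$$
Therefore, for every $\Gamma\supseteq\Omega$,

$$
R_1\le2(N+\delta)+\log\Big(1+\frac{N+1}{t}\Big)+\frac{\sigma_t(\Gamma)}{n}+o(1). \tag{18}
$$

In each part we find $\Gamma$ for which $\sigma_t(\Gamma)$ vanishes in the stated limit. Letting $t\to\infty$ and $\delta\to0$ then finishes the proof.

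**Proof of (i).** Here $O(1)$ denotes a bound that does not depend on $P\ge2$ and holds far enough along the sequence. By (13) and (F1), $\chi(Z)\le ng(P)+O(1)$ and $\chi(Z|T)=O(1)$. Also

$$
\chi(Z|\Lambda)\ge\chi(Z|\Lambda_2)\ge\chi(\gamma\bar X_2|\Lambda_2)-O(1)\ge\chi(X_2|\Lambda_2)-O(1).
$$

These steps use (7), together with monotonicity of $\chi$ if $\gamma\ge1$ and with (5) if $\gamma<1$.

Substitute into (15). The term $j=2$ cancels, and every other term of the sum is at least $-o(1)$. Using (7) once more, we obtain

$$
\chi(\bar X_3|\Lambda_3)\ge ng(P)-O(1). \tag{19}
$$

Given $\Theta$ and $\Lambda_3$, the vector $\bar X_3$ is Gaussian. Let $\lambda$ be twice a uniformly chosen eigenvalue of its real $2n\times2n$ covariance, with $\Theta$ also random. Then $\mathbb E\lambda\le P+o(1)$. By (F2) and (19), $\mathbb E\log(1+\lambda)\ge\log P-O(1)$.

Put $q=\Pr(\lambda\le\sqrt P)$. Jensen's inequality on the complementary event gives $\mathbb E\log(1+\lambda)\le(1-q/2)\log P+O(1)$. Hence $q=O(1/\log P)$, and

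$$
\frac{\sigma_t(\Lambda_3)}{n}=\mathbb E\log\frac{\gamma^2\lambda+t}{\gamma^2\lambda+\delta}\le q\log\frac t\delta+\frac{t}{\gamma^2\sqrt P}\longrightarrow0 .
$$

**Proof of (ii).** Let $t_0=\gamma^2P$ and assume $\delta<t_0<t$. For each $K$, choose one test channel far along a sequence with $R_1\to R_{\mathrm U}^{(n)}$. Choose it so that the errors in the rates, in the costs, in Prop. 2 and in (18) are all below $K^{-2}$. Limits now refer to $K\to\infty$.

For $j\ge2$, let $\Gamma_j=(\Lambda,U_{j+1},\dots,U_K)$, and define
$$d_j=ng(P)-\chi(X_j|\Lambda_j),\qquad \iota_j=I(U_j;\tilde S|\Gamma_j).$$
We have $d_j\ge-O(K^{-2})$, and (15) gives $\sum_jd_j\le\chi(Z)+o(1)=O(\log K)$. By the chain rule,
$$\sum_j\iota_j\le n\log\Big(1+\frac{\mathbb E\|S\|^2}{n\delta}\Big)=O(\log K).$$
So there is an index $j=j(K)$ with $d_j\to0$ and $\iota_j\to0$.

By (F1), $\mathbb E\,D(\rho_{X_j|\Lambda_j}\|\tau_P)\to0$. By (F4) and uniform integrability, the conditional law of $X_j$ approaches that of $\sqrt P\,W$ in mean squared Wasserstein distance. We can therefore couple $X_j$ with a standard Gaussian $W^*$, independent of $(\Theta,\Lambda_j)$, so that $\mathbb E\|\bar X_j-\sqrt P\,W^*\|^2\to0$.

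Put $S_-=S-\gamma\bar X_j$. It is a function of $\Lambda_j$, while $\bar X_j$ is a function of $(\Gamma_j,U_j)$. Hence

$$
\begin{aligned}
h(S+\sqrt{t_0}\,W|\Gamma_j,U_j)&\le h(S_-+\sqrt{t_0}\,W|\Gamma_j)=h(S_-+\sqrt{t_0}\,W^*|\Gamma_j)\\
&\le h(\tilde S|\Gamma_j)+o(1)=h(\tilde S|\Gamma_j,U_j)+\iota_j+o(1),
\end{aligned}
$$

where the second inequality is (F5). Thus $\sigma_{t_0}(\Gamma_j,U_j)\to0$. By concavity, $\sigma_t\le\frac{t-\delta}{t_0-\delta}\,\sigma_{t_0}\to0$. ∎

**Remark 2.** Take $\gamma=2$, $N\le0.1$ and $P\ge1$. Thm. 1 gives $C_1=g(N)$ for every $K$. In the limits of Thm. 3, coset codes therefore raise the rate of Rx 1 by a factor of at least $g(N)/(2N)\ge\frac12\log(1/N)$.

**Remark 3.** The constant 2 cannot be lowered. Homodyne detection with Costa's scheme on one quadrature gives $R_{\mathrm G}^{(n)}\ge\frac12\log(1+4N)=2N-O(N^2)$.

**Remark 4.** The order $n$ must be fixed before limits are taken in Thm. 3(ii). The inner blocks in the proof of Thm. 1 are themselves test channels of large order, with the coset structure placed inside a letter.

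## Appendix A: Proof of Proposition 1

By (F3), it suffices to prove (5) and (7) for finite-valued variables.

**Derivative of the entropy.** Let $Z$ be finite-valued, and let $\mathcal V$ be the span of its coherent states. The annihilation operators $a_1,\dots,a_n$ preserve $\mathcal V$, and $\rho=\rho_Z$ is invertible on it. Define, on $\mathcal V$,

$$
B_j=[a_j,-\log\rho],\qquad G(z)=\big(\langle z|B_j|z\rangle\big)_{j\le n},\qquad\beta=\mathbb E\langle Z,G(Z)\rangle .
$$

Suppose that the atoms of $Z$ move smoothly with velocities $\dot Z$ and stay distinct. Then $\rho$ has constant rank, so $\dot\chi=-\operatorname{Tr}(\dot\rho\log\rho)$, with the logarithm set to zero off $\mathcal V$. Up to a phase term, the derivative of $|z\rangle$ is $\sum_j(\dot z_ja_j^\dagger-\overline{\dot z_j}\,a_j)|z\rangle$. Hence

$$
\dot\chi=2\operatorname{Re}\,\mathbb E\langle\dot Z,G(Z)\rangle. \tag{20}
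$$

**A gradient bound.** We claim that

$$
\mathbb E\|G(Z)\|^2\le2(n-\beta)\le2n. \tag{21}
$$

Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_k>0$. For each triple $(j,k,l)$, set $x=\log(\lambda_k/\lambda_l)$ and $w=\lambda_l|(a_j)_{kl}|^2$. Then $(B_j)_{kl}=x\,(a_j)_{kl}$. Summing over all triples gives

$$
\sum w=\mathbb E\|Z\|^2,\qquad\sum wx=\sum_j\operatorname{Tr}\rho\,a_j^\dagger B_j=\beta,\qquad\sum we^x\le\sum_j\operatorname{Tr}\rho\,a_ja_j^\dagger=\mathbb E\|Z\|^2+n .
$$

Thus $\beta$ is real and $\sum w(e^x-1-x)\le n-\beta$. Also $\beta\ge0$, by (20) and the monotonicity of $\chi(tZ)$.

For an operator $B$ on $\mathcal V$, put $m_{kl}=\frac23\lambda_k+\frac13\lambda_l$. Write $B=\frac23B'+\frac13B''$, where $B'_{kl}=B_{kl}\lambda_k/m_{kl}$ and $B''_{kl}=B_{kl}\lambda_l/m_{kl}$. Convexity and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\mathbb E|\langle Z|B|Z\rangle|^2&\le\tfrac23\operatorname{Tr}\rho\,B'^\dagger B'+\tfrac13\operatorname{Tr}\rho\,B''B''^\dagger\\
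&=\sum_{k,l}|B_{kl}|^2\,\frac{\lambda_k\lambda_l}{m_{kl}}\le\sum_{k,l}|B_{kl}|^2\lambda_k^{1/3}\lambda_l^{2/3}.
\end{aligned}
$$

Applying this to each $B_j$ yields $\mathbb E\|G\|^2\le\sum w\,x^2e^{x/3}$. By Jensen's inequality,
$$2(e^x-1-x)=x^2\int_0^12(1-s)e^{sx}\,ds\ge x^2e^{x/3}.$$
This proves (21).

**Integration.** Let $X=Z-S$, and for $t\le u\le1$ put
$$Z_u=u^{-1/2}\Big(S+\frac{u-t}{1-t}X\Big).$$
Atoms collide at only finitely many values of $u$, and $\chi(Z_u)$ is continuous. At all other values, (20) and (21) give

$$
\begin{aligned}
\frac{d}{du}\big[\chi(Z_u)+n\log u\big]&=\frac{n-\beta}{u}+\frac{2\operatorname{Re}\mathbb E\langle X,G\rangle}{(1-t)\sqrt u}\\
&\ge\frac{\mathbb E\|G\|^2}{2u}-\frac{2\sqrt{\mathbb E\|X\|^2\,\mathbb E\|G\|^2}}{(1-t)\sqrt u}\ \ge\ -\frac{2\,\mathbb E\|X\|^2}{(1-t)^2}.
\end{aligned}
$$

Integrating over $[t,1]$ proves (5). By (F2), the left side of (5) is at least $h(S)$, so letting $t\to0$ proves (6). Finally, (7) follows from (20) and (21) along the segment from $S$ to $Z$. ∎

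## Appendix B: Proof of Proposition 2

**Tight constraints.** List a set $J\subseteq\{2,\dots,K\}$ in any order $j_1,j_2,\dots$. Put $\mathcal D_J=\bigcup_{j\in J}\mathcal D_j$. Apply (4) at Rx $j_i$ to the sets that contain $j_i$ but no earlier index. Condition further on the auxiliaries of the earlier Rxs, and sum over $i$. This gives

$$
r(\mathcal D_J)+\big[H(U_{\mathcal D_J})-e(\mathcal D_J)\big]\le\sum_iI(T_{j_i};Y_{j_i}|T_{j_1},\dots,T_{j_{i-1}})\le n|J|g(P)+o(1).
$$

The bracket is nonnegative by (3), and $r(\mathcal D_J)\ge n\sum_{j\in J}R_j$. Therefore

$$
r(\mathcal D_J)=n|J|g(P)+o(1),\qquad e(\mathcal D_J)=H(U_{\mathcal D_J})+o(1), \tag{22}
$$

and each mutual information in the sum tends to $ng(P)$. Listing $j$ first, and then last, shows that

$$
\chi(X_j)\to ng(P),\qquad\chi(X_j|T_j)\to0,\qquad\chi(X_j|T_{-j})\to ng(P).
$$

**Second moments.** The first limit, with (F1) and (F4), makes $\|X_j\|^2$ uniformly integrable. Let $X_j'$ be a conditionally independent copy of $X_j$ given $T_j$. Then

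$$
\mathbb E\,e^{-\|X_j-X_j'\|^2}=\mathbb E\operatorname{Tr}\rho_{X_j|T_j}^2\ge e^{-\chi(X_j|T_j)}\to1 .
$$

So $X_j-X_j'\to0$ in probability, and hence in mean square. This gives $\mathbb E\|X_j-\bar X_j\|^2\to0$.

The third limit and (F1) give $\mathbb E[X_j|T_{-j}]\to0$ in mean square. Hence $\mathbb E\langle\bar X_i,\bar X_j\rangle\to0$ for $i\ne j$, and (13) follows.

**Proof of (14).** Use (22) with $J=\{2,\dots,K\}$, and (3) with the family of all sets. We get

$$
r_1=nR_1+o(1),\qquad e_1\le H(U_1|T)+o(1). \tag{23}
$$

Now (4) at Rx 1 with $\mathcal E=\{\{1\}\}$ gives $nR_1\le I(U_1;Y_1|\Omega)-I(U_1;T|\Omega)+o(1)$. Since $S$ is a function of $T$, (14) follows.

**Proof of (15).** Subtract (22) for $\{2,\dots,K\}\setminus\{j\}$ from (22) for $\{2,\dots,K\}$. This gives
$$r_j+r_{1j}=ng(P)+o(1),\qquad e_j+e_{1j}=H(U_j,U_{1j}|T_{-j})+o(1).$$
By (4) at Rx $j$ with $\mathcal E=\{\{j\}\}$,
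$$e_j-r_j\ge H(U_j|\Lambda_j,Y_j)\ge H(U_j|\Lambda_j)-\chi(X_j|\Lambda_j).$$
Consequently,

$$
e_{1j}-r_{1j}\le H(U_{1j}|T_{-j})+\chi(X_j|\Lambda_j)-ng(P)+o(1). \tag{24}
$$

Let $V=(U_{12},\dots,U_{1K})$, and let $\Lambda_0$ be $\Lambda$ with $V$ removed. Apply (4) at Rx 1 to the family of $\{1\}$ and all the sets $\{1,j\}$. Further conditioning gives

$$
H(V|\Lambda_0,Y_1)+H(U_1|T,Y_1)\le(e_1-r_1)+\sum_{j\ge2}(e_{1j}-r_{1j}).
$$

The group $T_{-j}$ contains $\Lambda_0$ and every $U_{1i}$ with $i\ne j$. Hence $\sum_jH(U_{1j}|T_{-j})\le H(V|\Lambda_0)$. Inserting (23) and (24) bounds the left side of (15) by
$$I(V;Y_1|\Lambda_0)+I(U_1;Y_1|T)+o(1).$$
The first term is at most $\chi(Z)-\chi(Z|\Lambda)$, and the second is at most $\chi(Z|T)$. ∎

## Appendix C: Proof of Proposition 3

**Removing the conditioning.** Put $X=Z-S$. For each value of $\Omega$, compute under the conditional law

$$
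\epsilon=ng(N)+g'(N)\big(\mathbb E\|X\|^2-nN\big)-I(V;Y)+I(V;S).
$$

Since $I(V;Y)-I(V;S)\le\chi(X|S)$, fact (F1) gives $\epsilon\ge\mathbb E\,D(\rho_{X|S}\|\tau_N)\ge0$. By hypothesis, the average of $\epsilon$ over $\Omega$ tends to zero.

Suppose that the conclusion fails. Let $S'$ be a conditionally independent copy of $S$ given $\Omega$. By uniform integrability, $\mathbb E\min\{1,\|S-S'\|\}$ stays bounded away from zero along a subsequence. By Markov's inequality, we can choose values of $\Omega$ for which this remains true, $\mathbb E\|S\|^2$ stays bounded, and $\epsilon\to0$. Condition on these values from now on.

Pass to a further subsequence. By the argument for (F4), $\mathbb E\|X\|^2\to nN$, and $(S,Z)$ converges in distribution to
$$(S_\infty,Z_\infty)=(S_\infty,\ S_\infty+\sqrt N\,W).$$
Here $S_\infty$ is independent of $W$ and is not constant. Also $I(V;Y)-I(V;S)\to ng(N)$.

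**The auxiliary determines $Z$.** For $b>0$, let $Y_b$ be in the state $|Z+\sqrt b\,W'\rangle$. Then
$$I(V;Y_b)-I(V;S)\le I(V;Y_b|S)\le ng(N+b)-ng(b)+o(1).$$
Since $\chi(Z+\sqrt b\,W')\ge\chi(Z)$, it follows that

$$
\begin{aligned}
I(W';Y_b|V)&=\chi(Z+\sqrt b\,W'|V)-\chi(Z|V)\\
&\ge I(V;Y)-I(V;Y_b)\ge ng(b)-ng'(N)b-o(1).
\end{aligned}\tag{25}
$$

Let $Z'$ be a conditionally independent copy of $Z$ given $V$. Revealing the unordered pair $\{Z,Z'\}$ can only increase the left side of (25). Given that pair, $Z$ is uniform on it. After a translation and a rotation, the left side is therefore at most
$$(n-1)g(b)+\mathbb E\,f_b(\|Z-Z'\|).$$
Here $f_b(d)=\chi(\zeta+\sqrt b\,W)-\chi(\zeta)$ is computed on one mode, with $\zeta$ uniform on $\{0,d\}$. The function $f_b$ is continuous, and $0\le f_b\le g(b)$.

We claim that for $d>0$,

$$
\limsup_{b\to0}\frac{f_b(d)}{g(b)}\le1-\eta,\qquad\text{where }\eta=\frac{d^2}{e^{d^2}-1}\in(0,1). \tag{26}
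$$

Let $\Pi$ project onto the span of the coherent states $|0\rangle$ and $|d\rangle$. For $z\in\{0,d\}$, direct expansion gives
$$\|(1-\Pi)|z+w\rangle\|^2=(1-\eta)|w|^2+O(|w|^3).$$
The noisy state thus has weight $p=(1-\eta)b+o(b)$ outside this span.

Pinch the state by $\Pi$, which does not decrease its entropy. The normalized inner block differs by $O(b)$ from the positive definite $2\times2$ matrix $\rho_\zeta$, so its entropy is $\chi(\zeta)+O(b)$. The unnormalized outer block has mean photon number $O(b)$, because $(1-\Pi)|z\rangle=0$. After normalization it has bounded energy, and so bounded entropy. Hence $f_b(d)\le p\log(1/p)+O(b)$. Since $g(b)\sim b\log(1/b)$, this proves (26).

Let $d_\infty$ be a limit in distribution of $\|Z-Z'\|$. By (25), $\mathbb Ef_b(d_\infty)\ge g(b)-ng'(N)b$ for every $b>0$. Divide by $g(b)$ and let $b\to0$. Fatou's lemma and (26) force $d_\infty=0$ almost surely.

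**The contradiction.** It follows that $(S,Z')$ also converges to $(S_\infty,Z_\infty)$. Since $I(V;S)\ge I(Z';S)$, lower semicontinuity gives $\liminf I(V;S)\ge I(S_\infty;Z_\infty)$. Let $Y_\infty$ be in the state $|Z_\infty\rangle$. By (F3),
$$\limsup I(V;Y)\le\chi(Z_\infty)=ng(N)+I(S_\infty;Y_\infty).$$
Therefore the difference $\Phi=I(S_\infty;Z_\infty)-I(S_\infty;Y_\infty)$ is at most zero.

By data processing, $\Phi$ is a nonnegative and concave function of the law of $S_\infty$. Consider a law on two points at distance $d>0$, with weights $1-p$ and $p$. Then $I(S_\infty;Y_\infty)\le p\,g'(N)d^2$, since $g'(N)d^2$ is the relative entropy between the two displaced thermal states. On the other hand, $I(S_\infty;Z_\infty)/p\to d^2/N$ as $p\to0$.

Because $g'(N)=\log(1+1/N)<1/N$, we have $\Phi>0$ for small $p$. By concavity, $\Phi>0$ also for $p=\frac12$. The law of $S_\infty$ is a mixture of uniform laws on pairs of independent samples, and the two samples differ with positive probability. So $\Phi>0$, a contradiction. ∎
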